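# One Rotation and Coordinate Signs Simulate Every One-Round Protocol for a Bounded Gaussian Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ users holds a sample from a spherical Gaussian whose unknown mean has norm at most $\varepsilon\le1$. The users share a random seed, and each sends $\ell$ bits to a server in a single round. We show that any such protocol can be replaced by a one-round protocol in which the users apply a common rotation and send signs of coordinates. From these signs the server reproduces the original transcript to within any fixed total variation distance, for every such mean.

With $L\asymp\log(2n\ell)$, the total communication grows by a factor of at most $e^{O(\varepsilon\sqrt L)}\mathrm{poly}(L)$, whatever the dimension. For every fixed $\varepsilon$, a factor $e^{\Omega(\varepsilon\sqrt L)}$ is necessary in the worst case. If $\varepsilon^2\le L^{-7}$, the factor is constant. If $\varepsilon^2\ell\le L^{-7}$, then $O(n)$ users sending $\ell$ signs each suffice. Up to these factors, one-round communication complexity equals the complexity of nonadaptive noisy linear sensing, for every inference task on such means. As an application, we find the sample complexity of tolerant detection of weak signals.

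**Keywords:** distributed inference, Gaussian location model, communication constraints, comparison of experiments, compressed sensing

## 1. Introduction

We study inference about the mean of $\mathcal G(\mu,\mathbb I_d)$ when $n$ independent samples are held by $n$ users. Each user sends one $\ell$-bit message to a server without seeing the other messages. A message may be any randomized function of the user's sample and a public seed.

Acharya, Canonne and Tyagi (2020a), hereafter ACT, studied signal detection in this model. Their public-coin protocol is very simple: rotate the samples and send the signs of $\ell$ coordinates. They proved separate lower bounds for this restricted kind of channel and offered them as evidence about all channels. The obstacle to a general argument was that the law of a message depends nonlinearly on $\mu$. They also showed that nonlinearity has real power, since without shared randomness it can be much better to threshold the norm of the sample.

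Szabó, Vuursteen and van Zanten (2023) have since proved the detection rates that ACT conjectured. Their argument is specific to detection, and it leaves the structural question open. *Is it ever useful to send anything other than signs of rotated coordinates?* We answer this for all inference tasks at once, when the mean is bounded.

**Our results.** In a *rotate-and-sign protocol with $k$ signs per user*, the public seed selects one orthogonal matrix $U$ and sets $S_j\subseteq[d]$ of size at most $k$. User $j$ sends $\operatorname{sgn}((UX_j)_i)$ for $i\in S_j$. The matrix $U$ need not be uniformly distributed.

The *transcript* of a protocol consists of its seed and its messages. Let $\mathcal B_\varepsilon=\{\mu:\|\mu\|_2\le\varepsilon\}$. One protocol *$\delta$-simulates* another on $\mathcal B_\varepsilon$ if a single randomized map, applied to the first transcript, gives an output within total variation distance $\delta$ of the second transcript for every $\mu\in\mathcal B_\varepsilon$. This is the comparison of experiments of Le Cam (1964). It lets the first protocol solve any task that the second solves on $\mathcal B_\varepsilon$, with error probability larger by at most $\delta$.

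**Theorem 1 (Rotate-and-Sign Is Universal)** *Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, $1\le k\le\ell$, and $L=\log(2n\ell/\delta)$. Every one-round public-coin protocol with $n$ users and $\ell$-bit messages is $\delta$-simulated on $\mathcal B_\varepsilon$ by a rotate-and-sign protocol with $k$ signs per user and at most $\Gamma n\ell/k$ users. Here*
$$\Gamma=C\,\delta^{-5}\,(1+\varepsilon^2kL^7)^2\,e^{C\varepsilon\sqrt L}$$
*and $C$ is an absolute constant.*

For fixed $\delta$, three cases stand out.

- For every $\varepsilon\le1$, it suffices to have $(n\ell)^{1+o(1)}$ users sending one sign each.
- If $\varepsilon^2\le L^{-7}$, it suffices to have $O(n\ell)$ such users.
- If $\varepsilon^2\ell\le L^{-7}$, it suffices to have $O(n)$ users sending $\ell$ signs each.

It matters that the simulation uses one round. Interaction can save polynomial factors in structured mean estimation (Acharya et al., 2022), so an adaptive simulation would not characterize the one-round model.

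**Corollary 2 (Communication and Sensing)** *Fix any testing or estimation task with parameter set in $\mathcal B_\varepsilon$, $\varepsilon\le1$. Let $\mathsf C(p)$ be the least total communication $n\ell$ of a one-round public-coin protocol with worst-case error probability at most $p$. Let $\mathsf M(p)$ be the least number of measurements $\langle v_i,\mu\rangle+\mathcal G(0,1)$ achieving this error, where the unit vectors $v_i$ are random and nonadaptive. Then*
$$\mathsf M(p+\delta)\le\Gamma\,\mathsf C(p)\qquad\text{and}\qquad \mathsf C(p+\delta)\le\Gamma\,\mathsf M(p).$$
*In each inequality, $\Gamma$ is taken with $k=1$ and with $n\ell$ equal to the complexity on the right.*

The exponential factor in $\Gamma$ cannot be removed.

**Theorem 3 (Necessary Overhead)** *Let $d$ be large and $2\log\log d/\sqrt{\log d}\le\varepsilon\le1$. There is a deterministic protocol with $\ell=\lceil\log_2d\rceil$ and $n\ell=d^{1-o(1)}$ such that every rotate-and-sign protocol that $\frac1{10}$-simulates it on $\mathcal B_\varepsilon$ sends*
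$$\Omega\Big(n\ell\cdot e^{\varepsilon\sqrt{2\log d}}/\log^{5/2}d\Big)=n\ell\cdot e^{\Omega(\varepsilon\sqrt L)}$$
*signs in total.*

So for fixed $\varepsilon$, the largest saving in total communication that arbitrary messages can give over signs is $e^{\Theta(\varepsilon\sqrt L)}$.

When its overhead is constant, Theorem 1 turns elementary Gaussian calculations into tight lower bounds for all protocols. We illustrate this with a composite null hypothesis.

**Theorem 4 (Tolerant Detection)** *Let $d\ge2$, $1\le\ell\le d$ and $0\le\varepsilon_0<\varepsilon_1\le1/2$. Suppose that $\varepsilon_1^2\ell\le\log^{-7}(d/(\varepsilon_1-\varepsilon_0))$. The number of users that one-round public-coin protocols need to distinguish $\|\mu\|_2\le\varepsilon_0$ from $\varepsilon_1\le\|\mu\|_2\le2\varepsilon_1$, with error probability $1/10$, is*
$$\Theta\left(\frac{d}{\sqrt\ell\,(\varepsilon_1^2-\varepsilon_0^2)}+\frac{d}{\ell\,(\varepsilon_1-\varepsilon_0)^2}\right).$$

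**Related work.** Lower bounds in this model usually bound an information quantity suited to the task. Examples are the distributed data processing inequality of Braverman et al. (2016), the Fisher information bounds of Barnes, Han and Özgür (2020), and the Brascamp–Lieb argument of Szabó et al. (2023). Canonne and Nimitt (2026) extend the detection protocols to short seeds and unequal users.

Acharya et al. (2022, 2023) obtain the same rates under communication constraints and under linear measurements for several estimation problems. Corollary 2 gives a general reason for such agreement. We know of no earlier reduction from arbitrary one-round protocols to nonadaptive linear measurements in this model.

The distributed simulation of Acharya, Canonne and Tyagi (2020b) reconstructs entire samples. Its version for signs of Gaussian samples costs $d$ bits per sample. We reconstruct only the messages, at a cost independent of $d$. The closest statement in spirit is the theorem of Li, Nguyen and Woodruff (2014) that turnstile streaming algorithms can be replaced by linear sketches. Its model and proof are different.

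Our proof uses the transport of Föllmer (1985), in the form that Lehec (2013) used to derive the inequality of Talagrand (1996). The Poisson coin for an exponential is a standard Bernoulli factory; see, e.g., Dughmi et al. (2017). The protocol in Theorem 3 is the top-1 voting scheme of Amiraz, Krauthgamer and Nadler (2022).

## 2. Preliminaries

Logarithms are natural. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\gamma=\mathcal G(0,\mathbb I_d)$. The letters $C,c$ denote positive absolute constants. The squared Hellinger distance $d_H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$ is subadditive over products, and $d_{TV}\le d_H$.

A *design* is a finite list of vectors $v_i$, possibly random, chosen before any data are seen. Its *outcomes* are $\langle v_i,\mu\rangle+Z_i$, with independent standard Gaussians $Z_i$. Its *precision* is $\Lambda=\sum_iv_iv_i^\top$.

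The messages of a rotate-and-sign protocol with $N$ users and $k$ signs per user are distributed as the signs of the outcomes of a design with
$$\|\Lambda\|\le N,\qquad\operatorname{tr}\Lambda\le Nk.\tag{1}$$

**Useful results from probability.** We use three published results.

**Lemma 5 (Measure change; ACT)** *If $V\sim\gamma$ and $a:\mathbb R^d\to[0,1]$ has mean $\bar a>0$, then $|\mathbb E[a(V)V]|^2\le2\bar a^2\log(1/\bar a)$.*

**Lemma 6 (Tropp, 2016)** *Independent positive semidefinite $D\times D$ random matrices $S_i$ satisfy*
$$\mathbb E\Big\|\sum_iS_i\Big\|\le2\Big\|\sum_i\mathbb ES_i\Big\|+C\log(2D)\,\mathbb E\max_i\|S_i\|.$$

**Lemma 7 (Nacu and Peres, 2005)** *Let $I\subset(0,1)$ be a closed interval and let $f:I\to(0,1)$ be real analytic. There is an algorithm that turns independent $\mathrm{Bernoulli}(p)$ bits, for unknown $p\in I$, into an exact $\mathrm{Bernoulli}(f(p))$ bit. The number of bits it reads has an exponential tail, uniformly over $I$.*

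The next two lemmas convert between measurements and signs. They are proved in Appendix A.

**Lemma 8 (A Coin from a Measurement)** *There are a constant $c_0\in(0,1]$, a Lipschitz function $\psi$ with $\psi(x)=x$ on $[-1,1]$, and a random positive integer $\nu$ with $\Pr[\nu>t]\le Ce^{-c\sqrt t}$, such that the following holds. From $\nu$ and $\nu x+\mathcal G(0,1)$, with $x\in\mathbb R$ unknown, one can generate a $\pm1$ coin of mean $c_0\psi(x)$.*

**Lemma 9 (Measurements from Signs)** *Let $\varepsilon\le1$ and $\delta\le1/2$. The outcomes of a fixed design with precision $\Lambda$ can be $\delta$-simulated on $\mathcal B_\varepsilon$ by a rotate-and-sign protocol with $k$ signs per user and*
$$O\left(\|\Lambda\|+\frac{\operatorname{tr}\Lambda}k+\frac{\varepsilon^2\operatorname{tr}\Lambda}{\delta^2}\log\frac{2+\operatorname{tr}\Lambda}\delta\right)$$
*users.*

## 3. Upper Bounds

The main step is to simulate arbitrary channels by a design.

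**Proposition 10** *Fix $\ell$-bit channels $W_1,\dots,W_n$, and let $\varepsilon,\delta,k,L$ be as in Theorem 1. There is a random design that $2\delta$-simulates the $n$ messages on $\mathcal B_\varepsilon$ and satisfies*
$$\mathbb E\Big[\|\Lambda\|+\frac{\operatorname{tr}\Lambda}k\Big]\le N_0:=C\delta^{-2}(1+\varepsilon^2kL^7)\,e^{C\varepsilon\sqrt L}\cdot\frac{n\ell}k .$$

**Proof of Theorem 1 and Corollary 2** The new seed contains the old seed, which fixes the channels, and the design of Proposition 10. We give up if $\|\Lambda\|+\operatorname{tr}\Lambda/k>N_0/\delta$, which has probability at most $\delta$. Otherwise Lemma 9 applies with
$$O\big((N_0/\delta)(1+\varepsilon^2kL/\delta^2)\big)$$
users. The total error is at most $4\delta$, and rescaling $\delta$ proves the theorem.

The first inequality of the corollary follows from the theorem with $k=1$, since a sign is a function of one measurement. The second follows from Lemma 9 with $k=1$. ∎

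### 3.1. The idea

A Taylor expansion in $\mu$ would suggest a fixed design, and no fixed design can work (Section 5). We start from rejection sampling instead. Draw $z\sim\gamma$, measure $\langle z,\mu\rangle$, and accept with probability proportional to $e^{\langle z,\mu\rangle}$. This produces a full sample, but it adds $|z|^2\approx d$ to $\operatorname{tr}\Lambda$ for every user.

Conditioning a Gaussian on an $\ell$-bit message moves it by only $O(\sqrt\ell)$ in transport distance. So we can write $z=g+w$, where the *anchor* $g$ is independent of the message and $|w|^2\approx\ell$. The expensive measurement $\langle g,\mu\rangle$ can then be shared by many users. Only $\langle w,\mu\rangle$ must be measured separately.

Sharing anchors correlates the simulated messages. To keep the total correlation small, we draw anchors from pools, with larger pools in the directions to which the protocol is more sensitive. There are few such directions, so the pools are affordable.

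### 3.2. A transport formula for a channel

Put $\theta=\sqrt2\mu$, so that $|\theta|^2\le2\varepsilon^2$. We describe designs for $\theta$, which changes precisions by a factor of two.

Fix a channel $W$. With $V\sim\gamma$, define
$$f_y(z)=\mathbb E\,W\big(y\mid(z+V)/\sqrt2\big),\qquad p_y=\int f_y\,d\gamma .$$
Messages with $p_y=0$ are never sent, and we discard them. The remaining $f_y$ are positive and smooth. Under mean $\mu$, message $y$ has probability
$$p^\mu_y=\int f_y(z)\,e^{\langle z,\theta\rangle-|\theta|^2/2}\,d\gamma(z).$$

Let $s_y=\nabla\log f_y$, and define the *sensitivity matrix*
$$M=\sum_y\int f_y\,s_ys_y^\top\,d\gamma .$$
The vector $s_y(z)$ is the conditional mean of $V$ given that the input $(z+V)/\sqrt2$ produces $y$. Jensen's inequality therefore gives $\sum_yf_ys_ys_y^\top\preceq\mathbb I$. Lemma 5 gives $\sum_yf_y|s_y|^2\le2\sum_yf_y\log(1/f_y)\le2\ell$. Hence
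$$M\preceq\mathbb I,\qquad\operatorname{tr}M\le2\ell.\tag{2}$$

Let $P_1,\dots,P_{R+1}$ be orthogonal projections that sum to $\mathbb I$. For a vector $x$, write $x_r=P_rx$ and $x_{\le r}=x_1+\dots+x_r$, and define $x_{>r}$ likewise.

**Lemma 11 (Triangular Transport)** *There is a random triple $(Y,G,w)$, whose law does not depend on $\mu$, such that:*

1. *$Y\sim p$ and $G\sim\gamma$ are independent.*
2. *Given $Y=y$, the vector $G+w$ has law $f_y\gamma/p_y$. In particular, $G+w\sim\gamma$.*
3. *For each $r$, $G_{>r}$ is independent of $(Y,G_{\le r},w_{\le r})$.*
4. *For each $r$, $\mathbb E[w_rw_r^\top]\preceq P_rMP_r$.*
5. *$\mathbb E\,e^{|w|^2/8}\le2^{\ell/2}$.*

**Proof** Let $(Z_t)_{0\le t\le R+1}$ start at $0$ and move as a standard Brownian motion in the range of $P_r$ during $[r-1,r]$. Then $Z_{R+1}\sim\gamma$. Let $\mathbb P^y$ be the law of this path reweighted by $f_y(Z_{R+1})/p_y$.

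The density process is $h_t=\mathbb E[f_y(Z_{R+1})\mid\mathcal F_t]/p_y$. Itô's formula gives $dh_t=h_t\langle u_t,dZ_t\rangle$, where
$$u_t=\frac{\mathbb E[\nabla f_y(Z_{R+1})\mid\mathcal F_t]}{\mathbb E[f_y(Z_{R+1})\mid\mathcal F_t]}=\mathbb E^y[s_y(Z_{R+1})\mid\mathcal F_t].$$
By Girsanov's theorem, $B_t=Z_t-\int_0^tP_{\lceil s\rceil}u_s\,ds$ is an $(\mathcal F_t)$-Brownian motion under $\mathbb P^y$, with the same schedule of subspaces.

Draw $Y\sim p$, draw the path from $\mathbb P^Y$, and set $G=B_{R+1}$ and $w=Z_{R+1}-G$. Properties 1 and 2 are immediate. Property 3 holds because the increments of $B$ after time $r$ are independent of $\mathcal F_r$, with a law that does not depend on $y$.

Since $w_r=\int_{r-1}^rP_ru_t\,dt$, two uses of Jensen's inequality give, for every $v$,
$$\mathbb E\langle w_r,v\rangle^2\le\mathbb E\langle s_Y(Z_{R+1}),P_rv\rangle^2=v^\top P_rMP_rv .$$
This is property 4.

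Finally, let $\mathcal A=\int|P_{\lceil t\rceil}u_t|^2dt$, so that $\mathcal A\ge|w|^2$. We have
$$\int\langle u,dB\rangle+\mathcal A/2=\log h_{R+1}\le\log(1/p_y).$$
The exponential supermartingale bound yields
$$1\ge\mathbb E^y\exp\Big(-\tfrac12\int\langle u,dB\rangle-\mathcal A/8\Big)\ge\sqrt{p_y}\;\mathbb E^ye^{\mathcal A/8}.$$
Property 5 follows because $\sum_y\sqrt{p_y}\le2^{\ell/2}$. ∎

Property 2 gives an exact formula for the likelihood ratio of a message:
$$F_y:=\frac{p_y^\mu}{p_y}=\mathbb E\big[D\,e^{\langle w,\theta\rangle}\mid Y=y\big],\qquad D:=e^{\langle G,\theta\rangle-|\theta|^2/2}.\tag{3}$$

### 3.3. The simulation

**Parameters.** Let $C_0$ be a large absolute constant, and set
$$H=C_0(1+\varepsilon\sqrt L),\quad K=e^{H/c_0},\quad T=\lceil K^4\rceil,\quad\lambda_*=\frac{\delta^2}{K^{26}\varepsilon^2},\quad\eta=\frac\delta{nK^{13}}.$$
Until Section 3.5, constants called $C$ do not depend on $C_0$.

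Define $\Psi(x)=\exp(H\psi(x/H))$. Since $|c_0\psi|\le1$, this function takes values in $[1/K,K]$. It is $CK$-Lipschitz, and it equals $e^x$ when $|x|\le H$.

We need one tail estimate. Suppose $X$ is a centered Gaussian of variance at most $2\varepsilon^2+1/L$, or a difference of two such variables, possibly dependent. Then $\mathbb Ee^{4X}\le C$ and $\Pr[|X|>H]\le4e^{-C_0^2L/16}$. Also $\log(1/\eta)\le CC_0L$. So for large $C_0$, Cauchy–Schwarz gives
$$\mathbb E\big[(1+e^X)^2\,\mathbb 1\{|X|>H\}\big]\le\eta^2.\tag{4}$$

**Blocks.** Let $A$ be the sum of the sensitivity matrices of the $n$ channels. By (2), $A\preceq n\mathbb I$ and $\operatorname{tr}A\le2n\ell$.

Put $\lambda_r=2^{1-r}n$, and let $R\ge0$ be the number of indices $r\ge1$ with $\lambda_r>\lambda_*$. Then $R\le C(L+\log K)$. For $r\le R$, let $P_r$ project onto the eigenspaces of $A$ with eigenvalues in $(\lambda_r/2,\lambda_r]$, and let $d_r$ be its rank. Let $P_{R+1}$ project onto the remaining eigenspaces.

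Apply Lemma 11 to every channel with these projections, and put $a_r=\langle w_r,\theta\rangle$. We usually suppress the user index $j$. The definitions and property 4 give
$$\sum_{r\le R}\lambda_rd_r\le4n\ell,\qquad\sum_{j=1}^n\mathbb E\,a_r^2\le\lambda_r|\theta_r|^2\quad(r\le R+1),\qquad\lambda_{R+1}\le\lambda_*.\tag{5}$$

Set $B_r=\lceil kL^2\lambda_r/\lambda_*\rceil$ and $\sigma^2=1/(L(R+1))$. We write $\operatorname{avg}_b$ for the uniform average over tuples $b\in[B_1]\times\dots\times[B_R]$.

> **Algorithm 1: Nonadaptive simulation of $W_1,\dots,W_n$**
>
> *Measurements.*
>
> 1. For $r\le R$ and $i\le B_r$, draw an anchor $g_{r,i}\sim\mathcal G(0,P_r)$ and measure $x_{r,i}=\langle g_{r,i},\theta\rangle+\mathcal G(0,\sigma^2)$. Write $g_b=\sum_rg_{r,b_r}$.
> 2. For each user, prepare $T$ independent trials. In each trial:
>    - Draw a label $y\sim p$ and a uniform tuple $b$.
>    - Draw $w'$ from the law of $w_{\le R}$ given $Y=y$ and $G_{\le R}=g_b$.
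>    - Draw $J\sim\mathrm{Poisson}(2\log K)$, and obtain $J$ independent coins from Lemma 8 with $x=\langle w',\theta\rangle/H$.
>
> *Output.*
>
> 3. Let $\Omega_b=\exp(\sum_rx_{r,b_r})$, and let $\widehat\Omega_b$ be $\Omega_b$ clipped to $[1/K,K]$. Put
> $$q=K^{-2}\operatorname{avg}_b\widehat\Omega_b,\qquad\beta_0=q(1-1/K),\qquad h(x)=\sum_{i=0}^{T-1}(1-x)^i.$$
> 4. A trial *succeeds* if $J\ge1$, all its coins are $+1$, and a further independent coin of probability $\widehat\Omega_b/K$ comes up heads.
> 5. For each user with a successful trial, output the label of the first one with probability $1/(qh(\beta_0))$. In every other case, output a fresh draw from $p$.

All measurement vectors are drawn without looking at any outcome, so they form a design.

The probability in step 5 is at most one. Indeed, $q\in[K^{-3},K^{-1}]$, so $(1-\beta_0)^T\le e^{-K/2}\le1/K$. Thus
$$qh(\beta_0)=\frac{1-(1-\beta_0)^T}{1-1/K}\ge1.\tag{6}$$

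### 3.4. Accuracy

Call the anchors and the outcomes of step 1 the *pools*. Given the pools, the outputs for different users are independent. For one user, define
$$\phi_y(g)=\mathbb E[\Psi(a_{\le R})\mid Y=y,\ G_{\le R}=g],\qquad\widehat F_y=\frac{\operatorname{avg}_b\widehat\Omega_b\,\phi_y(g_b)}{\operatorname{avg}_b\widehat\Omega_b},$$
where $a_{\le r}=a_1+\dots+a_r$. The quantity $\widehat F_y\in[1/K,K]$ is the pools' estimate of (3). Its error is
$$\Delta=\sum_yp_y(\widehat F_y-F_y)^2 .$$

**Lemma 12** *Given the pools, the law $Q$ of the output for a user satisfies $d_H^2(Q,p^\mu)\le K^{18}\Delta$.*

**Proof** Given $w'$, all $J$ coins are $+1$ with probability
$$\exp\big(-\log K\cdot(1-c_0\psi(\langle w',\theta\rangle/H))\big)=\Psi(\langle w',\theta\rangle)/K.$$
This event includes the case $J=0$, which has probability $K^{-2}$. So a trial succeeds with label $y$ with probability $qp_y(\widehat F_y-1/K)$.

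Put $\bar F=\sum_yp_y\widehat F_y$. The success probability of a trial is $\beta=q(\bar F-1/K)$. With $\kappa=h(\beta)/h(\beta_0)$, step 5 gives
$$Q(y)=\kappa p_y(\widehat F_y-1/K)+\big(1-\kappa(\bar F-1/K)\big)p_y=p_y\big(1+\kappa(\widehat F_y-\bar F)\big).$$

Since $\sum_yp_yF_y=1$, we have $|\bar F-1|\le\sqrt\Delta$. On $[0,1]$ we have $|h'|\le T^2/2$, so (6) gives
$$|\kappa-1|\le\tfrac12T^2q^2|\bar F-1|\le2K^6\sqrt\Delta.$$
It follows that $|Q(y)/p_y-\widehat F_y|\le K^8\sqrt\Delta$. Because $\widehat F_y\ge1/K$,
$$\big(\sqrt{Q(y)/p_y}-\sqrt{F_y}\big)^2\le2K\big(Q(y)/p_y-\widehat F_y\big)^2+2K(\widehat F_y-F_y)^2.$$
Averaging over $y\sim p$ proves the lemma. ∎

The next lemma is the heart of the proof. It bounds the error summed over all users, although they share the pools.

**Lemma 13** $\sum_{j=1}^n\mathbb E\Delta_j\le K^8(\lambda_*\varepsilon^2+n\eta^2)$.

**Proof** Let $F'_y=\mathbb E[D\,\Psi(a_{\le R})\mid Y=y]$, which lies in $[1/K,K]$. We compare $F$ with $F'$, and then $F'$ with $\widehat F$.

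*The last block.* Put $a=\langle w,\theta\rangle=a_{\le R}+a_{R+1}$. We have $\mathbb E[D^2\mid Y]\le e^2$. So (3) and Cauchy–Schwarz give
$$\sum_yp_y(F'_y-F_y)^2\le C\,\mathbb E\big(\Psi(a_{\le R})-\Psi(a)\big)^2+C\,\mathbb E\big(\Psi(a)-e^a\big)^2.$$
The first expectation is at most $CK^2\,\mathbb Ea_{R+1}^2$. Since $a=\langle G+w,\theta\rangle-\langle G,\theta\rangle$, estimate (4) bounds the second by $K^2\eta^2$. By (5), the sum over users is at most
$$CK^2(\lambda_*\varepsilon^2+n\eta^2).\tag{7}$$

*Clipping.* Let $E_y=\operatorname{avg}_b\Omega_b(\phi_y(g_b)-F'_y)$. Then
$$|\widehat F_y-F'_y|\le K|E_y|+K^2\operatorname{avg}_b|\Omega_b-\widehat\Omega_b|.\tag{8}$$
Each $\log\Omega_b$ is a centered Gaussian of variance at most $|\theta|^2+R\sigma^2\le2\varepsilon^2+1/L$. By (4), the last term of (8) has second moment at most $K^4\eta^2$.

*Sampling error.* Write $\phi_y=1+\sum_{r\le R}\phi_{y,r}$, where
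$$\phi_{y,r}(g)=\mathbb E[\Psi(a_{\le r})-\Psi(a_{\le r-1})\mid Y=y,\ G=g].$$
By property 3, $\phi_{y,r}$ depends only on $g_{\le r}$. This is why the transport must be triangular: the $r$th term never uses the small pools that come after block $r$.

Let $m_{y,r}$ be the mean of $\phi_{y,r}$ under $\mathcal G(\theta,\mathbb I)$. Then $F'_y=1+\sum_rm_{y,r}$. Hence $E_y=\sum_rE_{y,r}$, with
$$E_{y,r}=\Big(\prod_{r<s\le R}\operatorname{avg}_ie^{x_{s,i}}\Big)\cdot\operatorname{avg}_{b_1,\dots,b_r}\xi_b,$$
$$\xi_b=\Omega_b^{(r)}\big(\phi_{y,r}(g_b)-m_{y,r}\big),\qquad\Omega_b^{(r)}=\exp\Big(\sum_{s\le r}x_{s,b_s}\Big).$$
The product in front is independent of all the $\xi_b$ and has second moment at most $C$.

Weighting by $\Omega_b^{(r)}$ shifts the mean of the first $r$ blocks of $g_b$ to $\theta_{\le r}$. Therefore $\mathbb E\xi_b=0$. Since $\mathbb E\Omega^{(r)}_b\ge1$, we also get $m_{y,r}^2\le\mathbb E(\Omega_b^{(r)}\phi_{y,r}(g_b))^2$. Now split according to whether $\Omega_b^{(r)}\le K$. Using $|\phi_{y,r}|\le K$, estimate (4), and the Lipschitz bound on $\Psi$, we obtain
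$$\mathbb E\xi_b^2\le C\,\mathbb E\big(\Omega_b^{(r)}\phi_{y,r}(g_b)\big)^2\le CK^4\,\mathbb E[a_r^2\mid Y=y]+CK^2\eta^2.$$

If $b$ and $b'$ differ in each of their first $r$ entries, then $\xi_b$ and $\xi_{b'}$ are independent. The fraction of the other pairs is at most $\sum_{s\le r}1/B_s\le2\lambda_*/(L^2\lambda_r)$. With (5), this gives
$$\sum_j\sum_yp_y\,\mathbb EE_{y,r}^2\le\frac{C\lambda_*}{L^2\lambda_r}\big(K^4\lambda_r|\theta_r|^2+nK^2\eta^2\big).$$
We have $\sum_r|\theta_r|^2\le2\varepsilon^2$ and $\sum_{r\le R}\lambda_*/\lambda_r\le2$. Cauchy–Schwarz over $r$ then yields
$$\sum_j\sum_yp_y\,\mathbb EE_y^2\le\frac{CR}{L^2}K^4(\lambda_*\varepsilon^2+n\eta^2).\tag{9}$$

Since $R/L^2\le C\log K$, inequalities (7)–(9) bound $\sum_j\mathbb E\Delta_j$ by $CK^6(\log K)(\lambda_*\varepsilon^2+n\eta^2)$. For large $C_0$, this proves the lemma. ∎

Apply subadditivity of $d_H^2$ given the pools, and then average over the pools. By Lemmas 12 and 13, the total variation error of Algorithm 1 is at most
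$$\big(K^{26}(\lambda_*\varepsilon^2+n\eta^2)\big)^{1/2}\le2\delta .$$

### 3.5. Cost

Now fix $C_0$, so that $R$ and $\log K$ are $O(L)$. If $R=0$, every measurement vector is zero. Assume therefore that $R\ge1$, which means $n>\lambda_*$. By (5), all vectors lie in a fixed subspace of dimension at most $4n\ell/\lambda_*=e^{O(L)}$. Write $\Lambda=\Lambda_1+\Lambda_2$ for the contributions of steps 1 and 2.

**Anchors.** We have $\Lambda_1=\sigma^{-2}\sum_{r,i}g_{r,i}g_{r,i}^\top$ and $\sigma^{-2}=O(L^2)$. A $d_r\times B_r$ standard Gaussian matrix has expected squared norm $O(d_r+B_r)$. So (5) and $k\le\ell$ give
$$\mathbb E\Big[\|\Lambda_1\|+\frac{\operatorname{tr}\Lambda_1}k\Big]\le CL^2\sum_{r\le R}\Big(d_r+B_r+\frac{B_rd_r}k\Big)\le\frac{CL^4n\ell}{\lambda_*}.\tag{10}$$

**Trials.** A trial contributes $t\,w'w'^\top$, where $t=H^{-2}\sum_{i\le J}\nu_i^2$. The variables $t$ are independent of the anchors and of all the vectors $w'$, and $\mathbb Et\le C$. Each $w'$ has the marginal law of $w_{\le R}$. By property 4 and (2),
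$$\mathbb E\operatorname{tr}\Lambda_2\le CTn\ell.\tag{11}$$

For the operator norm, we first bound maxima over the $nT$ trials. At order $\rho=2+\log(nT)=O(L)$, the moments satisfy
$$\|t\|_{L^\rho}\le\|J\|_{L^\rho}\|\nu^2\|_{L^\rho}=O(L^5).$$
Hence $\mathbb E\max t=O(L^5)$. Property 5 gives $\mathbb E\max|w'|^2=O(\ell+L)$.

Put $S(g)=\sum_j\mathbb E[w_{\le R}w_{\le R}^\top\mid G_{\le R}=g]$. Lemma 6, applied given the anchors, yields
$$\mathbb E\|\Lambda_2\|\le CT\,\mathbb E\|\operatorname{avg}_bS(g_b)\|+CL^7\ell.$$

To bound the first term, we use the averaging device of Hoeffding (1963). Let $B=\lceil kL^2\rceil$, which is at most every $B_r$. Choosing an injection $[B]\to[B_r]$ for each $r$ gives $B$ tuples whose anchors are independent. Averaging over all such choices writes $\operatorname{avg}_bS(g_b)$ as an average of means of $B$ independent copies of $S=S(G_{\le R})$.

The vector $w$ is a difference of two standard Gaussian vectors, so $\|\mathbb ES\|\le4n$. By Jensen's inequality and property 5, $\mathbb E\exp(\operatorname{tr}S/(8n))\le2^{\ell/2}$. The largest norm among $B$ copies therefore has expectation $O(n(\ell+L))$. Convexity of the norm and Lemma 6 now give
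$$\mathbb E\|\operatorname{avg}_bS(g_b)\|\le8n+\frac{CLn(\ell+L)}{kL^2}\le\frac{Cn\ell}k.$$

Combine this with (10) and (11), and use $n>\lambda_*$. We obtain
$$\mathbb E\Big[\|\Lambda\|+\frac{\operatorname{tr}\Lambda}k\Big]\le\frac{Cn\ell}k\Big(K^4+\frac{kL^7}{\lambda_*}\Big).$$
Substituting the values of $\lambda_*$ and $K$ completes the proof of Proposition 10. ∎

## 4. Lower Bounds

### 4.1. The overhead is necessary

**Proof of Theorem 3** Each user sends the index of its largest coordinate. Put $t=\sqrt{2\log d}$.

Suppose $\mu=\varepsilon e_i$. With probability at least $1/2$, all the other coordinates are at most $t$. Independently, coordinate $i$ exceeds $t$ with probability at least $ce^{-(t-\varepsilon)^2/2}/t$. So the user sends $i$ with probability at least
$$\pi:=c'e^{\varepsilon t}/(dt).$$
The assumption on $\varepsilon$ gives $e^{\varepsilon t}\ge(\log d)^{2\sqrt2}$, so $d\pi\to\infty$.

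Take $n=\lceil32\log d/\pi\rceil$. Then $n\ell=\Theta(d\,e^{-\varepsilon t}\log^{5/2}d)$. Consider the event that some index receives at least $16\log d$ votes. By Chernoff's bound, it has probability $1-o(1)$ under each $\varepsilon e_i$. Under $\mu=0$, each count has mean $n/d\le\log d$, so the event has probability $o(1)$.

The transcript of a $\frac1{10}$-simulator must therefore separate $0$ from every $\varepsilon e_i$ by total variation distance at least $0.7$. If the simulator sends at most $S$ signs, its design has $\operatorname{tr}\Lambda\le S$. The Kullback–Leibler divergence between the two transcripts, averaged over $i$, is then at most $\varepsilon^2S/(2d)$. Pinsker's inequality gives $S=\Omega(d/\varepsilon^2)$, which proves the claim. ∎

### 4.2. Tolerant detection

**Proof of Theorem 4** Let $n_*$ be the expression in the theorem, and put $\varepsilon=2\varepsilon_1$. Note that $\log(2n_*\ell)=O(\log(d/(\varepsilon_1-\varepsilon_0)))$.

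*Lower bound.* Suppose a protocol succeeds with $n\le n_*$ users. Theorem 1, with $k=\ell$ and $\delta=1/10$, gives a rotate-and-sign protocol with $N=O(n)$ users and error at most $1/5$. Its precision $\Lambda$ satisfies (1).

First choose a unit vector $u$ with $u^\top(\mathbb E\Lambda)u\le N\ell/d$. The divergence between the outcomes under $\varepsilon_0u$ and $\varepsilon_1u$ is at most $(\varepsilon_1-\varepsilon_0)^2N\ell/(2d)$. This gives the second term.

Next compare $\varepsilon_0e_1$ with $\varepsilon_0e_1+\alpha z$. Here $z$ is uniform on $\{0\}\times\{\pm1\}^{d-1}$ and $\alpha^2=(\varepsilon_1^2-\varepsilon_0^2)/(d-1)$. Let $z'$ be an independent copy of $z$. If $\alpha^4N^2\ell\le1/2$, then for each value of $\Lambda$,
$$1+\chi^2=\mathbb Ee^{\alpha^2z^\top\Lambda z'}\le\det(\mathbb I-\alpha^4\Lambda^2)^{-1/2}\le e^{\alpha^4N^2\ell}.$$
The first inequality replaces $z'$ and then $z$ by standard Gaussians, using $\cosh x\le e^{x^2/2}$. The second uses $\operatorname{tr}\Lambda^2\le N^2\ell$. So success requires $\alpha^4N^2\ell=\Omega(1)$, which gives the first term.

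*Upper bound.* Let
$$m=\min\big\{d,\ \ell+\lceil C_1\varepsilon_1^2/(\varepsilon_1-\varepsilon_0)^2\rceil\big\}.$$
Use the design with precision $sP$, where $P$ is a uniformly random projection of rank $m$ and $ms=C_2n_*\ell$. By Lemma 9 and the assumption on $\varepsilon_1^2\ell$, it can be $\frac1{20}$-simulated by $O(n_*)$ users with $\ell$ signs each.

The design gives $x\sim\mathcal G(P\mu,P/s)$. The statistic $(d/m)(|x|^2-m/s)$ is unbiased for $|\mu|^2$. Its variance is at most
$$\frac{2d^2m}{(ms)^2}+\frac{4d|\mu|^2}{ms}+\frac{2|\mu|^4}m\,\mathbb 1\{m<d\}.$$
Take $C_1$ and then $C_2$ large. Since $\varepsilon_1^2-\varepsilon_0^2\ge\varepsilon_1(\varepsilon_1-\varepsilon_0)$, the variance is then at most $(\varepsilon_1^2-\varepsilon_0^2)^2/80$. By Chebyshev's inequality, thresholding at $(\varepsilon_0^2+\varepsilon_1^2)/2$ errs with probability at most $1/20$. ∎

## 5. Connections and Conjectures

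**The seed is essential.** Theorem 1 uses public randomness even when the original protocol is deterministic, and it must. Suppose the rotation and the coordinate sets are fixed, and $S$ signs are sent. At least $d/2$ rotated coordinates are then sampled at most $2S/d$ times each. The centralized detection bound on their span shows that detecting $|\mu|=\varepsilon$ requires $S=\Omega(d^{3/2}/\varepsilon^2)$. The norm protocol of ACT needs only $O(d/\varepsilon^4)$ bits.

This gap is polynomial even for $\varepsilon=1/\mathrm{polylog}(d)$, where Theorem 1 has constant overhead. Thus nonlinear terms can matter greatly in that regime, and a random rotation reproduces their effect.

**Several rounds.** Consider a protocol with $r$ rounds, each using a prescribed group of fresh users. Given the earlier transcript, each round is a one-round protocol. Applying Theorem 1 to each round with error $\delta/r$ gives a simulation with the same number of rounds and one rotation per round.

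**Open questions.** The simulation is information-theoretic, and we make no claim about its running time.

By Theorems 1 and 3, the largest radius that allows constant overhead in total communication lies between $L^{-7/2}$ and $O(L^{-1/2}\log L)$. We conjecture that it has order $L^{-1/2}$.

We also do not know whether the dependence of $\Gamma$ on $k$ is needed. Removing it would show that $n$ users with $\ell$ bits can be replaced by $n\,(n\ell)^{o(1)}$ users with $\ell$ signs throughout the unit ball.

## Appendix A. Omitted Proofs: Measurements and Signs

### A.1. Proof of Lemma 8

Take an even cutoff that equals $1$ on $[-1,1]$, is supported in $[-2,2]$, and has $j$th derivative bounded by $C^{j+1}(j!)^2$. The usual cutoff built from $e^{-1/x}$ has these properties. Multiply it by $x$ and extend with period $2\pi$ to obtain $\psi$.

Then $\psi(x)=\sum_{m\ge1}\alpha_m\sin(mx)$. Integrating by parts $j\asymp\sqrt m$ times gives $|\alpha_m|\le Ce^{-c\sqrt m}$. Put $\Sigma=\sum_m|\alpha_m|$, which is at least $\psi(1)=1$, and let $\Pr[\nu=m]=|\alpha_m|/\Sigma$.

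On observing $z=\nu x+\mathcal G(0,1)$, output a sign of mean $\operatorname{sgn}(\alpha_\nu)\sin z$. Since $\mathbb E[\sin z\mid\nu]=e^{-1/2}\sin(\nu x)$, the overall mean is $c_0\psi(x)$ with $c_0=e^{-1/2}/\Sigma$. ∎

### A.2. Proof of Lemma 9

*One Gaussian from signs.* Let $u$ be a unit vector and put $x=\langle u,\mu\rangle\in[-1,1]$. The sign of $\langle u,X\rangle$ is positive with probability $\Phi(x)$, where $\Phi$ is the standard normal distribution function. Lemma 7, with $f(p)=\frac12+\frac14\Phi^{-1}(p)$ on $[\Phi(-1),\Phi(1)]$, turns such signs into coins of mean $x/2$.

Propose $z$ with density proportional to $e^{-z^2/2+|z|}$. Draw $\mathrm{Poisson}(2|z|)$ coins, and accept if all of them equal $\operatorname{sgn}z$. Given $z$, this has probability $e^{-|z|+xz/2}$. An accepted proposal therefore has law exactly $\mathcal G(x/2,1)$. The overall acceptance probability is at least $1/\mathbb Ee^{|Z|}>1/3$, where $Z\sim\mathcal G(0,1)$.

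The number of signs read in one attempt has a uniform exponential tail, and the number of attempts is geometric. So the number of signs per accepted sample also has a uniform exponential tail. By Chernoff's bound, $C(s+\log(1/\zeta))$ signs produce $s$ samples except with probability $\zeta$.

*The whole design.* Let $(\tau_i,u_i)$ be the eigenvalues and orthonormal eigenvectors of $\Lambda$. By the singular value decomposition, the outcomes can be generated from the independent variables $\sqrt{\tau_i}\langle u_i,\mu\rangle+\mathcal G(0,1)$ together with pure noise.

Replace the variables with $\tau_i\le\delta^2/\varepsilon^2$ by pure noise. This moves their mean vector by at most $\delta$, so it costs at most $\delta/2$ in total variation. There remain $m\le\varepsilon^2\operatorname{tr}\Lambda/\delta^2$ directions. If $m=0$, we are done.

For each remaining direction, $\lceil4\tau_i\rceil$ samples from $\mathcal G(\langle u_i,\mu\rangle/2,1)$ generate the required variable, by averaging, rescaling and adding noise. Request in advance
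$$s_i=\lceil C(\tau_i+\log(2m/\delta))\rceil$$
signs in direction $u_i$. The probability that any direction runs out of signs is at most $\delta/2$.

Let $U$ have rows $u_i^\top$. List the requests direction by direction, and deal them cyclically to
$$N=\max\Big\{\max_is_i,\ \Big\lceil\sum_is_i/k\Big\rceil\Big\}$$
users. Each user receives at most $k$ requests, in distinct directions. The directions are orthonormal, so all the signs are independent. Finally, $N=O(\|\Lambda\|+\operatorname{tr}\Lambda/k+m\log(2m/\delta))$, which is the stated bound. ∎
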